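# REPAIRING INTRANSITIVE PREFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hausdorff distance from a monotone preference to the transitive preferences is at most three times the margin of its worst three-cycle, and this constant is optimal. An explicit rule removes all strict cycles, moves the preference by at most a constant multiple of that distance, and is Lipschitz up to a logarithmic factor. Selecting a nearest cycle-free preference is polynomially less stable. As an application, $n$ transitive preferences can be aggregated anonymously and unanimously so that no individual moves the outcome by more than $O(\log n/n)$. Under the Pareto axiom, the least possible influence with $d$ goods is of order $n^{-1/d}$.

## 1. Introduction

This paper asks whether an almost transitive preference is close to a transitive one, and whether the latter can be selected so that small estimation errors remain small.

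The question comes from Chambers, Echenique, and Lambert (2021) and its online appendix (2020). There, an experimenter estimates a subject's preference from binary choices, and the appendix measures her error by the Hausdorff distance between relations. The theory relies on closed classes of preferences. Transitivity is not a closed condition, and the framework does not require it.

Suppose the experimenter obtains an accurate estimate, finds small violations of transitivity, and wants a utility function. Two things could go wrong. Negligible violations on triples could accumulate along long cycles, leaving no transitive preference nearby. Or the procedure that removes the cycles could amplify her error and spoil the convergence rate.

For monotone preferences over commodity bundles, we show that both dangers can be ruled out. Theorem 1 says that triples determine the distance to transitivity within a factor of 3, for any number of goods. Quadruples determine it within a factor of 2, and no fixed cycle length does better. Theorem 2 constructs a repair rule under which an error $\eta$ becomes $O(\eta\log(1/\eta))$. With nearest-point projection, it can become of order $\eta^{1/d}$. Theorem 3 applies the rule to the aggregation of several subjects.

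**1.1. Related literature.** Grodal (1974) showed that limits of transitive preferences can have intransitive indifference, and studied the weaker condition that survives. The zero-distance case of Theorem 1 belongs to that line of work, and we claim no novelty for it.

The closest quantitative work is Chambers and Echenique (2025). They show that approximate versions of axioms for choice under risk, under uncertainty, and over time yield approximate utility representations. Here the axiom is transitivity itself, and the approximation is between relations. Nishimura and Ok (2022) study best transitive approximations on finite sets under a different metric.

Our cycle index resembles the efficiency index of Afriat (1973), and the first part of the proof of Theorem 1 adapts the shortest-path construction of revealed preference theory. When comparisons are numbers that add along paths, as in Jiang, Lim, Yao, and Ye (2011), it is standard that triangles control all cycles. That argument covers homothetic preferences, but general preferences have no such additivity. The exponential weights in Section 4 borrow an idea from McSherry and Talwar (2007).

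Continuous, anonymous, and unanimous aggregation was introduced by Chichilnisky (1980). Allen (1996) proved that such rules exist for monotone transitive preferences under closed convergence. Theorem 3 gives a rule whose Hausdorff modulus of continuity is uniform in the population size and optimal up to a logarithm.

## 2. Monotone preferences and margins

This section describes the environment and represents preferences by real-valued functions.

There are $d\ge2$ goods. A bundle is recorded by the vector $x$ of the logarithms of its quantities. For $t\in\mathbf R$, the vector $x+t$ has $t$ added to each coordinate, so it is the bundle scaled by $e^t$. The alternatives are
$$X=\{x\in\mathbf R^d: |x_i-x_d|\le1\text{ for all }i\}.$$
Proportions are bounded and scale is free, which removes the need for the boundary correction in Section S.2 of the online appendix. Both $X$ and $X\times X$ carry the sup norm. We write $\bar x$ for the mean of the coordinates of $x$, $\min x$ for the least coordinate, and $[t]_a^b$ for the truncation of $t$ to $[a,b]$.

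A *preference* is a complete, closed relation on $X$. It is *monotone* if $x'\gg x\succeq y\gg y'$ implies $x'\succ y'$. Monotonicity implies that $x\succ y$ whenever $x\gg y$, and for transitive preferences the two conditions are equivalent. Let $\mathcal M$ be the set of monotone preferences, with the Hausdorff metric $\rho$. Let $\mathcal T$ be the subset of transitive ones, and $\overline{\mathcal T}$ its closure.

The *margin* of a monotone preference is
$$m(x,y)=\max\{t: x-t\succeq y+t\}.$$
Throughout, primes on functions refer to the preference $\succeq'$.

**Lemma 1.** *The map $\succeq\,\mapsto m$ is a bijection from $\mathcal M$ onto the functions that are nondecreasing in $x$ and satisfy*
$$m(y,x)=-m(x,y),\qquad m(x+t,y-t)=m(x,y)+t.$$
*We have $x\succeq y$ if and only if $m(x,y)\ge0$. Margins are 1-Lipschitz, and $\rho(\succeq,\succeq')=\sup|m-m'|$. Moreover, $\rho(\succeq,\succeq')\le r$ if and only if*
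$$x\succeq y\ \Longrightarrow\ x+r\succeq' y-r,\tag{1}$$
*and it suffices to check (1) when $x\sim y$.*

*Proof.* The set $\{t:x-t\succeq y+t\}$ is nonempty, closed, and bounded above. Below its maximum, $x-t\succ y+t$ by monotonicity. Above it, the reverse strict preference holds, and at it there is indifference by closedness. This gives the two identities. If $x'\ge x$ and $t<m(x,y)$, monotonicity gives $x'-t\succ y+t$, so $m$ is nondecreasing in $x$.

Conversely, a function with these properties is 1-Lipschitz, since $x'\le x+t$ and $y'\ge y-t$ imply $m(x',y')\le m(x,y)+t$. The relation $\{m\ge0\}$ is then a monotone preference with margin $m$.

The distance from $(x,y)$ to $\succeq'$ is $\max\{0,-m'(x,y)\}$. The function $m-m'$ is skew-symmetric and constant on each line $\{(x+t,y-t):t\in\mathbf R\}$, and each such line contains a zero of $m$. The remaining claims follow. □

Two facts about $X$ will be used repeatedly. First, $x_d>y_d+2$ implies $x\gg y$. Hence every monotone preference is within distance 1 of the preference with utility $x_d$, and $\mathcal M$ has diameter at most 2. Second, the slab $\{x\in X:a\le x_d\le b\}$ has volume $2^{d-1}(b-a)$, and a ball of $X$ with radius $h\le2$ has volume at least $(h/2)^d$. Both volume bounds are immediate in the coordinates $(x_1-x_d,\dots,x_{d-1}-x_d,x_d)$.

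## 3. Cycles and the distance to transitivity

This section computes the distance from a preference to $\mathcal T$, and shows how much of it is visible on short cycles.

A *cycle* of length $L$ is a sequence $x_1,\dots,x_L$ indexed modulo $L$. Its margin is $\min_i m(x_i,x_{i+1})$, and it is *strict* if its margin is positive. Let $\tau_k(\succeq)\ge0$ be the supremum of the margins of cycles of length at most $k$, and let $\tau=\sup_k\tau_k$.

**Theorem 1.** *For every $\succeq\,\in\mathcal M$,*
$$\operatorname{dist}(\succeq,\mathcal T)=\tau(\succeq)\le\min\{3\tau_3(\succeq),\,2\tau_4(\succeq)\}.$$
*The constant 3 cannot be lowered. For every $k\ge4$, some $\succeq\,\in\mathcal M$ has $\tau(\succeq)=2\tau_k(\succeq)>0$.*

In particular, $\overline{\mathcal T}$ consists of the monotone preferences with no strict three-cycle. If an estimate has error at most $\eta$, the subject's distance to transitivity lies between $\tau_3-\eta$ and $3\tau_3+\eta$, with $\tau_3$ evaluated at the estimate.

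Violations do not accumulate because each use of approximate transitivity weakens a comparison only at its two ends. We lengthen a chain alternately on the left and on the right, so that each end is replaced before it has lost too much.

*Proof.* *The distance formula.* If $\succeq'\in\mathcal T$, every cycle has a link on which $m'\le0$. Thus $\tau(\succeq)\le\rho(\succeq,\succeq')$.

For the converse, fix $r>\tau$. Let $e(x,y)$ be the least $t\ge0$ such that $x+t\ge y$. It satisfies the triangle inequality, and $m(x,w)\ge m(y,w)-e(x,y)$. Let $c(x,z)$ be the infimum of
$$e(x,a_1)+e(b_1,a_2)+\dots+e(b_L,z)\tag{2}$$
over finite sequences of pairs with $m(a_i,b_i)\ge r$. The empty sequence has cost $e(x,z)$. Then $c(\cdot,z)$ is 1-Lipschitz and nonincreasing, and $c(x,z)\le c(y,z)$ whenever $m(x,y)\ge r$.

If $x\ge z$, then $c(x,z)=0$. If $z\gg x$, we claim that $c(x,z)>0$. The empty sequence has positive cost. If a nonempty sequence has cost $\gamma$, then $e(b_L,a_1)\le e(b_L,z)+e(x,a_1)\le\gamma$. So $b_1,\dots,b_L$ is a cycle of margin at least $r-\gamma$, and $\gamma\ge r-\tau$.

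Take a dense sequence $(z_j)$ in $X$, and set $u(x)=-\sum_j2^{-j}\min\{1,c(x,z_j)\}$. This function is continuous. If $x\gg y$, some $z_j$ lies strictly between them, so $u(x)>u(y)$. Finally, $x\sim y$ implies $u(x+r)\ge u(y-r)$. By Lemma 1, $u$ represents a preference in $\mathcal T$ within distance $r$ of $\succeq$.

*Triples.* Suppose that $2\tau_3<a<2\tau/3$. Then
$$x\succeq y+a\ \text{ and }\ y\succeq z\quad\Longrightarrow\quad x+a\succ z-a,\tag{3}$$
since otherwise $(x+a/2,\,y+a/2,\,z-a/2)$ is a cycle of margin at least $a/2$.

Take a cycle of length $L$ and margin at least $3a/2$, and subtract $3a/2$ from its members. We obtain an $L$-periodic sequence with $y_i\succeq y_{i+1}+3a$. Consider the statements
$$P_n:\ y_i+a\succ y_{i+n}+a\ \text{ for all }i,\qquad Q_n:\ y_i+2a\succ y_{i+n}+2a\ \text{ for all }i.$$
Both hold for $n=1$ by monotonicity. Applying (3) to $(y_i+a,\ y_{i+n},\ y_{i+n+1}+3a)$ shows that $P_n$ implies $Q_{n+1}$. Applying it to $(y_{i-1},\ y_i+2a,\ y_{i+n}+2a)$ shows that $Q_n$ implies $P_{n+1}$. Hence $P_L$ holds, which is absurd.

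*Quadruples.* Suppose that $2\tau_4<a<\tau$. As before, $x\succeq y+a$, $y\succeq z+a$, and $z\succeq w$ together imply $x+a\succ w-a$. There is an $L$-periodic sequence with $y_i\succeq y_{i+1}+2a$. Apply the implication to
$$(x,y,z,w)=(y_{i-1},\ y_i+a,\ y_{i+n},\ y_{i+n+1}+2a).$$
It shows that $P_n$, even with $\succeq$ in place of $\succ$, implies $P_{n+2}$. Starting from $n=0$, we reach the contradiction $P_{2L}$.

*Optimality of 3.* Let $m^\circ(x,y)=(\bar x-\bar y)/2$. Call a function $G$ on $X\times X$ *admissible* if it is skew-symmetric, unchanged by adding a constant to either argument, and $1/(2d)$-Lipschitz in its first argument. By Lemma 1, $m^\circ+G$ is then a margin.

On the integers modulo $L$, set $\gamma(i,i)=0$ and $\gamma(i,i+l)=1-2l/L$ for $0<l<L$. This is the familiar sawtooth function. It is skew-symmetric, and its sum around any triple is $0$ or $\pm1$. Choose $z_1,\dots,z_L\in X$ with mean zero and distinct values of $x_1-x_d$. Let $(\lambda_i)$ be a Lipschitz partition of unity that depends only on $x_1-x_d$, with $\lambda_i(z_i)=1$. For small $\theta>0$,
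$$G(x,y)=\theta\sum_{i,j}\lambda_i(x)\lambda_j(y)\gamma(i,j)$$
is admissible. The sum of $m^\circ+G$ around any triple is at most $\theta$, so $\tau_3\le\theta/3$. The cycle $(z_i)$ has margin $\theta(1-2/L)$, and $L$ is arbitrary.

*Optimality of 2.* Take $L>k$ and the same points $z_i$. Choose $\theta>0$ so that $z_i\not\le z_j+2\theta$ for $i\ne j$, and put
$$\ell(x,y)=\theta+\max_i\min\{\min(x-z_i),\ \min(z_{i+1}-y)\}.$$
Since $i=j+1$ and $j=i+1$ cannot both hold,
$$\ell(x,y)+\ell(y,x)\le2\theta+\max_{i,j}\min\{\min(z_{j+1}-z_i),\ \min(z_{i+1}-z_j)\}<0.$$
Let $m(x,y)$ be the median of $\ell(x,y)$, $m^\circ(x,y)$, and $-\ell(y,x)$. It is a margin, and $\ell\le m\le\max\{\ell,m^\circ\}$. The cycle $(z_i)$ shows that $\tau\ge\theta$.

In a cycle of margin greater than $\theta/2$, each link $(x,y)$ is either *special*, meaning that $x\gg z_i-\theta/2$ and $y\ll z_{i+1}+\theta/2$ for some $i$, or else satisfies $\bar y<\bar x-\theta$. Some link must be special. A special link ends at mean below $\theta/2$, and can start only at mean above $-\theta/2$. So no run of other links can lead from one special link to the next, and all links are special. By the choice of $\theta$, a link with index $i$ must be followed by one with index $i+1$. The length is therefore a multiple of $L$, and $\tau_k\le\theta/2$. Together with $\tau\le2\tau_4$, this gives $\tau=2\tau_k=\theta$. □

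## 4. Stable repair

This section selects a cycle-free approximation that depends stably on the preference.

**Theorem 2.** *There are an absolute constant $C$ and a map $\Phi:\mathcal M\to\overline{\mathcal T}$ with the following properties.*

1. *$\rho(\succeq,\Phi(\succeq))\le72\operatorname{dist}(\succeq,\mathcal T)$.*
2. *If $\succeq$ has a strict cycle, then $\Phi(\succeq)$ is transitive.*
3. *If $\rho(\succeq,\succeq')=\eta>0$, then $\rho(\Phi(\succeq),\Phi(\succeq'))\le Cd\,\eta\log(8/\eta)$.*

Thus any Hausdorff convergence rate for an estimator passes to its repair, up to a logarithm, whether or not the subject is transitive. The rule fixes $\overline{\mathcal T}$, as must every continuous rule that fixes $\mathcal T$. No such rule can have a modulus better than linear. We do not know whether the logarithm can be removed.

It is essential that part 1 allow some slack, because exact projection is much less stable.

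**Proposition 1.** *There are $c>0$, depending only on $d$, and arbitrarily close pairs of distinct preferences $\succeq,\succeq'\in\mathcal M$ whose respective nearest points in $\overline{\mathcal T}$, however chosen, are at distance at least $c\,\rho(\succeq,\succeq')^{1/d}$.*

The rule $\Phi$ is a weighted Borda count. It scores a bundle by its truncated height above the indifference surface of each benchmark. A benchmark is unreliable if moving it slightly moves its indifference surface a great deal, and such benchmarks receive no weight. The key fact is that every indifference surface is close to that of a reliable benchmark.

*Proof of Theorem 2.* For $\succeq\,\in\mathcal M$ and $r\ge0$, define
$$g(y,x)=\max\{t:y-t\succeq x\},\qquad S_r(x)=\sup_y\,[g(y,x-r)-g(y,x+r)].$$
The function $g$ is upper semicontinuous, nondecreasing in $y$, and nonincreasing in $x$. It satisfies $g(y+t,x)=g(y,x)+t$ and $|g(y,x)-(y_d-x_d)|\le2$. If $\rho(\succeq,\succeq')\le\eta$, then (1) gives
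$$g(y,x+\eta)-\eta\le g'(y,x)\le g(y,x-\eta)+\eta,\tag{4}$$
and consequently
$$S'_r(x')\le S_{r+\eta+\|x-x'\|}(x)+2\eta.\tag{5}$$

Let $h=2\tau(\succeq)\le2$. If $h=0$, set $\Phi(\succeq)=\,\succeq$. Otherwise, put $p=d\log(32/h)$ and $\chi(t)=[t]_{-20}^{20}$, and define
$$\sigma(x)=\sup\{r\ge0:S_r(x)+2r\le18h\},\qquad v(x)=p\,[\sigma(x)/h-2]_0^1,$$
$$W(x)=e^{v(x)}-1,\qquad H(y,x)=\frac12\int_{-1}^1g(y,x+hs)\,\mathrm ds.$$
Let $\Phi(\succeq)$ be the preference with utility
$$u(y)=\int_XW(x)\big[\chi(H(y,x)/h)-\chi(H(0,x)/h)\big]\,\mathrm dx.$$
By (5) with $\eta=0$, $\sigma$ is continuous. The function $H(\cdot,x)$ is nondecreasing and 1-Lipschitz, with $H(y+t,x)=H(y,x)+t$ and
$$|H(y,x)-(y_d-x_d)|\le2.\tag{6}$$
The integrand thus vanishes outside a bounded slab, locally uniformly in $y$. So $u$ is finite, continuous, and nondecreasing.

For the analysis, use Theorem 1 to fix $\succeq_0\,\in\mathcal T$ within distance $h$ of $\succeq$, with associated functions $g_0$ and $S^0_r$. Put $V=50\cdot2^d$. The next lemma shows that weighted benchmarks are accurate, and that there are enough of them.

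**Lemma 2.** *(i) If $W(x)>0$, then $S_{2h}(x)\le14h$, and $|H(y,x)-g_0(y,x)|\le15h$ for every $y$. (ii) For every $y$, there is a ball $B_y$ such that $\int_{B_y}W\ge V$ and $|H(y,\cdot)|\le11h$ on $B_y$.*

*Proof.* If $W(x)>0$, then $\sigma(x)>2h$, so $S_{2h}(x)\le14h$. The interval $[g(y,x+h),g(y,x-h)]$ therefore has length at most $14h$. It contains $H(y,x)$, and by (4) it is within $h$ of $g_0(y,x)$. This proves (i).

For (ii), the set $I=\{w:w\sim_0y\}$ is compact. Choose $w^*\in I$ so that $w^*+10h$ is a $\succeq_0$-worst element of $I+10h$, and let $x^*=w^*+5h$. For any $z$, with $t=g_0(z,w^*)$, we have $z-t\in I$. Hence $z-t+10h\succeq_0w^*+10h$, that is, $g_0(z,w^*+10h)\ge t-10h$. This shows that $S^0_{5h}(x^*)\le10h$. Since $g_0(y,w^*)=0$, it also shows that $-10h\le g_0(y,w)\le0$ whenever $\|w-x^*\|\le5h$.

Let $B_y$ be the ball of radius $h$ about $x^*$. On this ball, (4) gives $|H(y,x)|\le11h$. Also, (5) gives $S_{3h}(x)\le12h$, so $\sigma(x)\ge3h$ and $v(x)=p$. Therefore
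$$\int_{B_y}W\ge\big((32/h)^d-1\big)(h/2)^d\ge16^d-1\ge V.\qquad\square$$

We resume the proof of the theorem. By Lemma 2(ii), $u(y+t)>u(y)$ for $t>0$. So $\Phi(\succeq)\in\mathcal T$, which is part 2.

Let $y\sim_0z$ and $W(x)>0$. If $y\succeq_0x$, Lemma 2(i) gives $H(y+35h,x)\ge20h$. Otherwise $x\succ_0z$, and $H(z-35h,x)\le-20h$. In either case, $x$ contributes at least as much to $u(y+35h)$ as to $u(z-35h)$. By Lemma 1, $\rho(\succeq_0,\Phi(\succeq))\le35h$. Hence $\rho(\succeq,\Phi(\succeq))\le36h$, which is part 1.

For part 3, assume that $h\le h'$, and put $\varepsilon=\eta+h'-h$. Since $\tau$ is 1-Lipschitz, $\eta\le\varepsilon\le3\eta$. Part 1 gives
$$\rho(\Phi(\succeq),\Phi(\succeq'))\le72h+36\varepsilon.\tag{7}$$
This suffices if $h\le\varepsilon$. Otherwise $p\le d\log(32/\eta)\le2d\log(8/\eta)$, and it is enough to bound the left side of (7) by an absolute multiple of $p\varepsilon$. Set $\kappa=13p\varepsilon/h$. If $\kappa>1/400$, then (7) again suffices. So assume that $\kappa\le1/400$.

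*Step 1: comparing the ingredients.* By (5), if $r\ge9\varepsilon$ is feasible in the definition of $\sigma(x)$, then $r-9\varepsilon$ is feasible for $\sigma'(x)$, and the same holds with the roles exchanged. Thus $|\sigma-\sigma'|\le9\varepsilon$, and the truncated terms in $v$ and $v'$ differ by at most $12\varepsilon/h$. Since $0\le p-p'\le d\varepsilon/h\le p\varepsilon/h$,
$$|v-v'|\le\kappa.\tag{8}$$
If $W'(x)>0$, then (4) and Lemma 2(i), applied to $\succeq'$, give
$$H(y,x)\le\varepsilon+\frac12\int_{-1}^1g'(y,x+h's-\varepsilon)\,\mathrm ds\le\varepsilon+H'(y,x)+\frac{\varepsilon}{2h'}S'_{2h'}(x)\le H'(y,x)+8\varepsilon.$$
Similarly, $H(y,x)\ge H'(y,x)-8\varepsilon$. Because $20(h'-h)\le20\varepsilon$, it follows for such $x$ and all $y$ that
$$\chi\big(H'(y-28\varepsilon,x)/h'\big)\le\chi\big(H(y,x)/h\big)\le\chi\big(H'(y+28\varepsilon,x)/h'\big).\tag{9}$$

*Step 2: multiplicative changes in the weights.* Fix $y,z$ with $u(y)=u(z)$, so that $|y_d-z_d|\le2$. For $0\le t\le h$, define the following functions of $x$:
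$$\alpha_t=H(y+t,x)/h,\qquad\beta_t=H(z-t,x)/h,\qquad\Delta_t=\chi(\alpha_t)-\chi(\beta_t).$$
Then $\Delta_t$ is nondecreasing in $t$, and $|\Delta_t|\le40$. By (6), it vanishes outside the slab $|x_d-y_d|\le46$, whose volume is at most $V$. The positive and negative parts of $\Delta_0$ satisfy $\int W\Delta_0^+=\int W\Delta_0^-$. Consider $x$ with $W(x)>0$.

Suppose first that $y\succeq_0z$. We cannot have both $\alpha_t\le-20$ and $\beta_t\ge20$, since Lemma 2(i) would give $z\succeq_0x\succ_0y$. So as long as $\Delta_t<0$, one of $\alpha_t,\beta_t$ lies in $(-20,20)$, and $\Delta_t$ increases at rate at least $1/h$. Hence
$$\Delta_t^-\le\Big(1-\frac t{40h}\Big)\Delta_0^-,\qquad\Delta_t^+\ge\Delta_0^+.$$

Suppose instead that $z\succ_0y$. We cannot have both $\alpha_t\ge20$ and $\beta_t\le-20$, since then $\alpha_0\ge19$ and $\beta_0\le-19$, which give $y\succeq_0x\succ_0z$. So as long as $\Delta_t>0$, it increases at rate at least $1/h$. Hence
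$$\Delta_t^+\ge\Big(1+\frac t{40h}\Big)\Delta_0^+,\qquad\Delta_t^-\le\Delta_0^-.$$

Which case applies does not depend on $x$. Take $t=200\kappa h\le h/2$ and $\widetilde W=e^{v'-v}W$. Using (8), together with $1-5\kappa\le e^{-2\kappa}$ in the first case and $1+5\kappa\ge e^{2\kappa}$ in the second, we obtain $\int\widetilde W\Delta_t\ge0$.

*Step 3: conclusion.* We have $|W'-\widetilde W|=|e^{v'-v}-1|\le2\kappa$. On $B_y$, we have $\Delta_{2t}\ge\Delta_t+200\kappa$. Therefore
$$\int W'\Delta_{2t}\ge200\kappa e^{-\kappa}V-2\kappa\cdot40V\ge0.$$
By (9), $u'(y+r)\ge u'(z-r)$ for $r=2t+28\varepsilon=(5200p+28)\varepsilon$. Lemma 1 now gives $\rho(\Phi(\succeq),\Phi(\succeq'))\le r$. □

*Proof of Proposition 1.* Let $\theta>0$ be small, and $s=8d\theta$. Choose points $z_0,\dots,z_{L-1}\in X$ with mean zero and pairwise distances at least $2s$, where $L$ is even and of order $\theta^{-(d-1)}$. Put
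$$\lambda_i(x)=\max\{0,\,1-\|x-\bar x-z_i\|/s\}.$$
At most one $\lambda_i$ is positive at any point. For $w\in[0,\theta/2]^L$, with indices modulo $L$, the function
$$G_w(x,y)=\sum_i(\theta+w_i-w_{i+1})\big[\lambda_i(x)\lambda_{i+1}(y)-\lambda_{i+1}(x)\lambda_i(y)\big]$$
is admissible in the sense of Section 3. Let $\succeq_w$ have margin $m^\circ+G_w$.

Write $f=\sum_iw_i\lambda_i$. The utility $\bar x/2+f(x)$ has margin $m^\circ(x,y)+f(x)-f(y)$. Its difference from $m^\circ+G_w$ is affine in each of the two relevant values $\lambda_i(x),\lambda_j(y)\in[0,1]$. At the four corners, this difference is at most $\theta$ in absolute value. Thus $\operatorname{dist}(\succeq_w,\mathcal T)\le\theta$.

Let $\succeq^*$ be a nearest point to $\succeq_w$ in $\overline{\mathcal T}$, and put $y_i=z_i-2w_i$. Under $\succeq_w$, the pair $(y_i+t,\,y_{i+1}+t')$ has margin $\theta+(t-t')/2$. So $y_i+t\succ^*y_{i+1}+t'$ whenever $t>t'$. Since $\succeq^*$ has no strict cycle, $y_i+t\succeq^*y_j+t'$ for all $i,j$ and $t>t'$. By closedness, $y_i+t\sim^*y_j+t$ for all $t$, and hence $m^*(z_i,z_j)=w_i-w_j$.

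Now compare $w=0$ with $w_i=(\theta/L)\min\{i,L-i\}$. The two preferences are at distance $\theta/L=O(\theta^d)$, while their nearest points are at distance at least $\theta/2$. □

## 5. Aggregation of preferences

This section combines the preferences of several subjects into one, and asks how much an error about a single subject can matter.

An *aggregation rule* is a map $F:\mathcal T^n\to\mathcal T$. It is *anonymous* if it is symmetric in its arguments, and *unanimous* if $F(\succeq,\dots,\succeq)=\,\succeq$. It is *Paretian* if it strictly prefers $x$ to $y$ whenever every subject does. Its *influence* is the supremum of the distance between its values at two profiles that differ in one entry. Every unanimous rule has influence at least $1/n$, because the preferences with utilities $x_1$ and $x_d$ are at distance 1.

**Theorem 3.**

1. *For every $n$, there is an anonymous and unanimous rule $F$ such that, whenever $\frac1n\sum_j\rho(\succeq_j,\succeq_j')=\eta>0$,*
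$$\rho\big(F(\succeq_1,\dots,\succeq_n),F(\succeq'_1,\dots,\succeq'_n)\big)\le Cd\,\eta\log(8/\eta).$$
*In particular, its influence is at most $2Cd\log(4n)/n$.*
2. *Every Paretian rule has influence at least $n^{-1/d}/34$. Some anonymous Paretian rule has influence at most $20\,n^{-1/d}$.*

By the first part, the aggregate preference can be recovered essentially at the average of the individual error rates. The second part shows that this is incompatible with the Pareto axiom, and determines the order of the loss in influence.

*Proof.* For part 1, average the subjects' margins. By Lemma 1, the result is the margin of some $\succeq\,\in\mathcal M$, and we let $F$ return $\Phi(\succeq)$. Anonymity and unanimity are clear. The bound follows from Theorem 2, since $\eta\log(8/\eta)$ is increasing on $(0,2]$.

It remains to check that the outcome is transitive when $\tau(\succeq)=0$. For a preference in $\mathcal T$, the margin $m(x+t,y)$ is strictly increasing in $t$, and the average inherits this property. So $x\succeq y\succeq z$ implies $x+t\succ y\succ z-t$ for all $t>0$. There is no strict cycle, so $x+t\succeq z-t$. Closedness gives $x\succeq z$.

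For the upper bound in part 2, use the Borda rule, whose utility is $\sum_ju_j$ with
$$u_j(y)=\int_X\big(\mathbf 1\{y\succ_jx\}-\mathbf 1\{0\succ_jx\}\big)\,\mathrm dx.$$
Indifference surfaces meet each line $x+\mathbf R$ once, and so are null. Hence $u_j$ is a continuous representation of $\succeq_j$, and the rule is Paretian.

If the outcome is indifferent between $y$ and $z$, then $|y_d-z_d|\le2$. Thus $|u_j(y)-u_j(z)|\le3\cdot2^d$, whatever the preference $\succeq_j$. Replacing one subject changes the total utility difference by at most $6\cdot2^d$. Replacing $y$ by $y+r$, with $r\le4$, raises each $u_j$ by at least $(r/4)^d$, because a ball of radius $r/2$ lies between the two bundles. By Lemma 1, the influence is at most $r=8(6/n)^{1/d}\le20\,n^{-1/d}$. If this $r$ exceeds 4, the bound is trivial.

For the lower bound, let $k=\lfloor(2n)^{1/d}\rfloor+1$, $K=k^d>2n$, and $r=1/(12k)\ge n^{-1/d}/34$. Consider the two closed cubes of radius $1/8$ centered at $\pm(1/4,0,\dots,0,-1/4)$. They lie in $X$, and no point of either dominates a point of the other. Choose points $a_1,\dots,a_K$ of the grid $3r\mathbf Z^d$ in the first cube, and $b_1,\dots,b_K$ in the second, each in increasing lexicographic order.

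Let $c_1,\dots,c_{2K}$ be either concatenation of the two lists. If $l>i$, some coordinate of $c_l$ exceeds that of $c_i$ by at least $3r$. The utility
$$\bar x+\max_i\ i\,\big[2+\min(x-c_i)/r\big]_0^1$$
therefore equals $i+\bar x$ within distance $r$ of $c_i$, where $|\bar x|<1/2$. We obtain two preferences in $\mathcal T$. Both satisfy
$$a_{i+1}\succ a_i+r,\qquad b_l-r\succ b_{l-1}.\tag{10}$$
The first ranks every $b_l$ above every $a_i$, and the second does the opposite.

Let $\succeq^j$ be the outcome of a Paretian rule when the first $j$ subjects hold the second preference and the others hold the first. Each $\succeq^j$ satisfies (10). Let $N_j$ count the pairs $(i,l)$ with $a_i\succ^jb_l$, so that $N_0=0$ and $N_n=K^2$.

Suppose the influence is at most $r$. If $a_i\succ^{j+1}b_l$, with $i<K$ and $l>1$, then (1) and (10) give
$$a_{i+1}\succ^ja_i+r\succeq^jb_l-r\succ^jb_{l-1}.$$
Hence $N_{j+1}\le N_j+2K$. Summing gives $K^2\le2nK$, which contradicts $K>2n$. □
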